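\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\F}{{\bf F}}
\newcommand{\C}{{\bf C}}
\newcommand{\syn}{\mathrm{syn}}
\title{\bf Covering Radii of Long Binary BCH Codes\\ in the $b$-Symbol Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
Chen introduced the $b$-symbol covering radius $R_b$ and bounded it in terms of the Hamming covering radius. For long binary primitive $t$-error-correcting BCH codes his bounds give $2t+b-2\leq R_b\leq b(2t-1)$. Fix $b,t\geq 2$ and let the length $2^m-1$ be large. We prove that $R_b\leq b(t+1)+t-2$ in every cyclic ordering of the coordinates, and that $R_b=b(t+1)+t-2$ for almost all orderings. In a cyclic ordering the pair covering radius is $3t-1$ or $3t$. The value $3t$ occurs for infinitely many lengths if the largest prime factor of $2t-1$ is not a Wieferich prime, in particular if $t\leq 546$. For $t=2$ we prove that $R_b=3b$ in every cyclic ordering.
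\end{abstract}

\section{Introduction}

We identify a vector in $\F_2^n$ with its support $I\subset {\bf Z}/n{\bf Z}$. Its Hamming weight is $|I|$. For $2\leq b\leq n-1$, its $b$-symbol weight $wt_b(I)$ is the number of windows $\{i,i+1,\ldots,i+b-1\}$ which meet $I$. This weight comes from channels that read $b$ neighbouring symbols at once, see \cite{CB11,YBS16}. The case $b=2$ gives the pair metric. The $b$-symbol covering radius of a linear code $\C$ is
$$R_b(\C)=\max_{{\bf v}\in\F_2^n}\ \min_{{\bf x}\in{\bf v}+\C} wt_b({\bf x}).$$
Using the Hamming weight instead gives $R_H(\C)$. Unlike $R_H$, the radius $R_b$ depends on the ordering of the coordinates.

The study of $R_b$ was started by Chen \cite{Chen}. His Proposition 2.1 states that
\begin{equation}\label{chen}
\min\{R_H(\C)+b-1,n\}\leq R_b(\C)\leq \min\{bR_H(\C),n\}.
\end{equation}
He showed that Reed-Solomon codes attain the lower bound, and he considered the effect of permuting the coordinates. He also asked for the exact pair covering radii of known binary codes, and for the behaviour of cyclic codes as $b$-symbol covering codes.

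We treat these questions for BCH codes. Let $q=2^m$, $n=q-1$, $F=\F_q$ and $t\geq2$. For a finite family $E$ of elements in characteristic two, set
$$S_j(E)=\sum_{x\in E}x^j,\qquad \syn(E)=(S_1(E),S_3(E),\ldots,S_{2t-1}(E)).$$
An {\em ordering} is a bijection $\pi:{\bf Z}/n{\bf Z}\to F^*$. The primitive $t$-error-correcting BCH code in this ordering is $\C_\pi=\{I:\syn(\pi(I))=0\}$, and $\syn(\pi(I))$ is the syndrome of $I$. A primitive element $\alpha\in F$ gives the {\em cyclic ordering} $\pi(i)=\alpha^i$ and the usual cyclic code, denoted by $\C_\alpha$.

It is known that $R_H=2t-1$ for large $m$, see \cite{VS,Cohen}. Hence (\ref{chen}) gives $2t+b-2\leq R_b\leq b(2t-1)$. For cyclic orderings, the supercode argument of \cite[Theorem 2.4]{Chen} and the pair-distance bound of Yaakobi, Bruck and Siegel \cite{YBS16} give $R_2\geq 3t-1$. Two other covering parameters of BCH codes have been studied recently, the radius for covering by a single burst \cite{SS} and the generalized covering radii \cite{BZ,EZ,XYZ}. (In this paper $R_2$ is always the pair covering radius.) We know of no earlier improvement of the upper bound $b(2t-1)$ for long BCH codes.

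Set
$$\rho=b(t+1)+t-2.$$
For fixed $b,t\geq2$ we prove the following results.
\begin{itemize}
\item If $q\geq (t^3\,t!)^2$, then $R_b(\C_\alpha)\leq\rho$ for every primitive $\alpha$ (Theorem 2.1). Thus $R_2(\C_\alpha)$ is $3t-1$ or $3t$.
\item $R_b(\C_\pi)=\rho$ for all but a fraction $O(1/n)$ of the orderings (Theorem 3.1).
\item Suppose that the largest prime factor of $2t-1$ is not a Wieferich prime. Then for every large $m$ such that $2t-1$ divides $n$, some primitive $\alpha$ has $R_2(\C_\alpha)=3t$ (Theorem 4.1).
\item If $t=2$ and $m$ is large, then $R_b(\C_\alpha)=3b$ for every primitive $\alpha$ (Theorem 4.2).
\end{itemize}
So for long BCH codes, in the cyclic orderings and in almost all orderings, the upper bound in (\ref{chen}) can be lowered by $(b-1)(t-2)$. In the cases covered by the last three results it cannot be lowered further.

Some of the ideas come from the Hamming metric. Cohen \cite{Cohen} reduced the covering problem to the complete splitting of a polynomial. Prescribing some error locators and solving for the others is also the basis of the upper bounds in \cite{BZ,EZ,XYZ}. What is needed here is that the prescribed locators can be confined to any one line. For $t=3$ the deep cosets used in Section 3 appear in \cite{CHZ}.

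Throughout, implied constants and the meaning of ``large $m$'' depend only on $b$ and $t$. We refer to \cite{Stich,FJ} for standard facts on function fields.

\section{The upper bound}

We use the BCH bound in the following form.

{\bf Lemma 2.1.} {\em Let $E$ be a nonempty finite set of nonzero elements of a field of characteristic two. If $S_j(E)=0$ for all odd $j\leq 2k-1$, then $|E|\geq 2k+1$. In particular, two different sets of nonzero elements with the same syndrome differ in at least $2t+1$ elements.}

Let $I$ be nonempty, and let $g_1,\ldots,g_{|I|}$ be the cyclic gaps between its successive elements. Then $wt_b(I)=\sum_i\min\{g_i,b\}$. Let $u(I)$ be the number of gaps of size at least $b$. When $wt_b(I)<n$ these gaps cut $I$ into $u(I)$ pieces, which we call {\em bursts}. We have
\begin{equation}\label{burst}
wt_b(I)\geq |I|+(b-1)u(I)\geq b\,u(I).
\end{equation}
If $wt_b(I)<\rho$, every burst has bounded length. Hence there are $O(n^u)$ sets $I$ with $wt_b(I)<\rho$ and $u(I)\leq u$, and $O(n^{u-1})$ of them contain a given position.

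{\bf Proposition 2.1.} {\em Let ${\bf s}=(s_1,s_3,\ldots,s_{2t-1})\in F^t$, and let $a_1,\ldots,a_{t-1}\in F^*$ be distinct. There are more than $q/t!-t^3\sqrt q$ elements $y\in F^*$ such that
$${\bf s}+\syn(\{ya_1,\ldots,ya_{t-1}\})=\syn(E)$$
for some $E\subset F^*$ with $|E|\leq t$.}

{\bf Proof.} We may assume $q\geq t^2$, since otherwise the bound is negative. Set $a_t=0$, let $z$ be an indeterminate, and consider the system
\begin{equation}\label{curve}
\sum_{i=1}^t X_i^j=\sum_{i=1}^t a_i^j+s_jz^j,\qquad j=1,3,\ldots,2t-1.
\end{equation}
At $z=0$ it has the solution $X_i=a_i$. The Jacobian there is the Vandermonde matrix of the distinct elements $a_i^2$. By Hensel's lemma there is a solution $X_i\in F[[z]]$ with $X_i(0)=a_i$. The field $L=F(z,X_1,\ldots,X_t)$ lies in $F((z))$, so its full constant field is $F$.

We next bound the degree and the genus of $L$. For $1\leq j\leq 2t-1$ the power sum $S_j$ of the $X_i$ is a polynomial in $z$ of degree at most $j$, by (\ref{curve}) and $S_{2j}=S_j^2$. The elementary symmetric functions $e_k$ of the $X_i$ satisfy Newton's identities
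$$\sum_{k=1}^t S_{2i-1-k}\,e_k=S_{2i-1},\qquad i=1,\ldots,t,$$
with the conventions $S_0=1$ and $S_j=0$ for $j<0$. Peterson \cite{Peterson} proved that the determinant $\Delta$ of this system is nonzero for the power sums of $t$ or $t-1$ distinct nonzero elements. Thus $\Delta(0)\neq0$. By Cramer's rule, $\Delta$ and $\Delta e_k$ are polynomials in $z$ of degrees at most $t(t-1)/2$ and $t(t-1)/2+k$. Therefore
$$P=\Delta\prod_{i=1}^t(T-X_i)\in F[z,T]$$
has degree at most $t(t+1)/2$ in $z$. Its roots are distinct, so $L/F(z)$ is Galois, with a group $G$ of order at most $t!$.

Let $P_\nu$ be an irreducible factor of $P$, of degree $t_\nu\geq1$ in $T$ and $D_\nu$ in $z$. If $D_\nu=0$, its root lies in $F$. Otherwise one of its roots generates a field of genus at most $(t_\nu-1)(D_\nu-1)$, by Riemann's inequality. In both cases the different of this field over $F(z)$ has degree at most $2(t_\nu-1)D_\nu$. The different of a compositum is at most the sum of the conorms of the differents. Summing over all roots gives
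$$\deg {\rm Diff}(L/F(z))\leq\sum_\nu t_\nu\cdot\frac{|G|}{t_\nu}\cdot 2(t_\nu-1)D_\nu\leq |G|(t^3-t).$$
By the Hurwitz formula, the genus $g$ of $L$ satisfies $2g\leq |G|(t^3-t)$.

By the Hasse-Weil bound, more than $q/t!-(t^3-t)\sqrt q$ values of $z$ in $F\cup\{\infty\}$ lie under a rational place of $L$. We discard $0$, $\infty$ and the zeros of $\Delta$, which are at most $2+t(t-1)/2\leq t\sqrt q$ values. At a rational place over a remaining value $z_0$ the $e_k$ are regular. Hence the $X_i$ are regular there, and take values $x_i\in F$. With $y=1/z_0$, (\ref{curve}) becomes $\sum_i(yx_i)^j=\sum_i(ya_i)^j+s_j$. We obtain $E$ from the $yx_i$ by deleting zeros and pairs of equal elements. $\Box$

In particular, every vector in $F^t$ is a syndrome when $q\geq(t^3\,t!)^2$.

{\bf Theorem 2.1.} {\em Let $b,t\geq2$ and $q\geq(t^3\,t!)^2$. For every primitive $\alpha\in F$,
$$R_b(\C_\alpha)\leq b(t+1)+t-2.$$}

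{\bf Proof.} Apply Proposition 2.1 with $a_i=\alpha^{i-1}$. The elements $ya_i$ occupy $t-1$ consecutive positions, which form a vector of $b$-symbol weight at most $t+b-2$. The set $E$ adds at most $bt$ to the weight. $\Box$

{\bf Proposition 2.2.} {\em For large $m$, every ordering $\pi$ satisfies $R_b(\C_\pi)\geq bt$.}

{\bf Proof.} By (\ref{burst}) there are $O(n^{t-1})$ vectors of weight less than $bt$, while there are $q^t$ cosets. $\Box$

\section{The exact radius for almost all orderings}

For $\xi\in\F_{q^2}\setminus F$ the vector $\syn(\{\xi,\xi^q\})$ lies in $F^t$. Let $\Omega$ be the set of these vectors. By Lemma 2.1 different conjugate pairs give different vectors, so $|\Omega|=q(q-1)/2$. Call a set of positions $I$ {\em short} if
$$|I|\geq 2t-1,\qquad u(I)\leq t,\qquad wt_b(I)<\rho.$$

{\bf Lemma 3.1.} {\em If $\syn(\pi(I))\in\Omega$ and $wt_b(I)<\rho$, then $I$ is short.}

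{\bf Proof.} For some $\xi\notin F$ the set $\pi(I)\cup\{\xi,\xi^q\}$ has zero syndrome, so $|I|\geq 2t-1$. If $u(I)\geq t+1$, then (\ref{burst}) gives $wt_b(I)\geq 2t-1+(b-1)(t+1)=\rho$. $\Box$

We need two published facts about a uniformly random bijection $\pi$ between sets of size $n$.

(a) Consider a finite family of events of the form $\pi|_I=f$. Write $A\sim B$ if $A$ and $B$ cannot both occur. Suppose that numbers $x_A\in[0,1)$ satisfy $\Pr(A)\leq x_A\prod_{B\sim A}(1-x_B)$. Then with probability at least $\prod_A(1-x_A)$ none of the events occurs. This is the local lemma of Lu and Sz\'ekely \cite{LS}.

(b) Let $\tau$ exchange two independent uniformly random positions $i,j$. Every real function $X$ of $\pi$ satisfies ${\rm Var}\,X\leq\frac n4\,{\bf E}(X(\pi)-X(\pi\tau))^2$. This expresses the spectral gap $2/n$ of the random transposition walk \cite{DS}.

{\bf Theorem 3.1.} {\em Fix $b,t\geq2$. For all but a fraction $O(1/n)$ of the orderings $\pi$,
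$$R_b(\C_\pi)=b(t+1)+t-2.$$}

{\bf Proof.} Let $m$ be large and let $\pi$ be uniformly random.

{\em The upper bound.} Fix ${\bf s}\in F^t$. Call a tuple ${\bf a}$ of $t-1$ distinct elements of $F^*$ good if ${\bf s}+\syn({\bf a})$ is the syndrome of at most $t$ elements of $F^*$. Applying Proposition 2.1 to each orbit under scaling shows that a fraction at least $\delta=1/(2\,t!)$ of the tuples is good.

Reveal $\pi$ successively on $k=\lfloor\delta n/(2t^2)\rfloor$ disjoint intervals of length $t-1$. At each step, a fraction at most $\delta/2$ of all tuples contains a value already used. So each interval receives a good tuple with conditional probability at least $\delta/2$. One good interval gives a vector of weight at most $\rho$ with syndrome ${\bf s}$, as in Theorem 2.1. Therefore $\Pr(R_b>\rho)\leq q^t(1-\delta/2)^k=O(1/n)$.

For the lower bound, let $X(\pi)$ be the number of ${\bf s}\in\Omega$ which are not the syndrome of any short set. By Lemma 3.1 it is enough to show that $\Pr(X=0)=O(1/n)$.

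We use the following estimate several times. Let $I$ be short. Condition on the values of $\pi$ at a bounded number of positions, leaving at least $t$ positions of $I$ free. Then for every ${\bf s}$,
\begin{equation}\label{prob}
\Pr(\syn(\pi(I))={\bf s})=O(n^{-t}).
\end{equation}
Indeed, once all but $t$ values on $I$ are revealed, Lemma 2.1 leaves at most one possibility for the set of the last $t$ values.

{\em The expectation of $X$.} Fix ${\bf s}\in\Omega$. Consider the events $\pi|_I=f$, where $I$ is short and $\syn(f(I))={\bf s}$. By (\ref{prob}) their probabilities sum to $O(1)$. For the events in which $I$ contains a given position, the sum is $O(n^{t-1}\cdot n^{-t})=O(1/n)$. For those in which $f$ takes a given value, it is $O(n^t\cdot n^{-1}\cdot n^{-t})=O(1/n)$, because $|I|-1\geq t$.

Two incompatible events share a position or a value. Hence (a) applies with $x_A=2\Pr(A)$, and none of the events occurs with probability at least a constant $c>0$. Thus ${\bf E}X\geq c|\Omega|$.

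{\em The variance of $X$.} Let $Y_i(\pi)$ be the number of ${\bf s}\in\Omega$ which are the syndrome of a short set containing the position $i$. Then
$$|X(\pi)-X(\pi\tau)|\leq Y_i(\pi)+Y_j(\pi)+Y_i(\pi\tau)+Y_j(\pi\tau).$$
By (b) and cyclic symmetry, ${\rm Var}\,X\leq 4n\,{\bf E}Y_0^2$. Moreover
\begin{equation}\label{second}
{\bf E}Y_0^2\leq\sum_{I,f}\Pr(\pi|_I=f)\;{\bf E}\big(Y_0\ \big|\ \pi|_I=f\big),
\end{equation}
where $I$ runs over the short sets containing $0$, and $\syn(f(I))\in\Omega$. By (\ref{prob}) the probabilities in (\ref{second}) sum to $O(n^{t-1}\cdot n^2\cdot n^{-t})=O(n)$.

We claim that each conditional expectation is also $O(n)$. The short sets $I'\ni0$ with $|I'\setminus I|\geq t$ contribute $O(n)$, by the same calculation. Any other syndrome counted by $Y_0$ has the form
$${\bf s}=\syn(\{\xi,\xi^q\})=\syn(B)+\syn(E_{\bf s}),$$
where $B\subset f(I)$, $E_{\bf s}\subset F^*$ and $|E_{\bf s}|\leq t-1$. There are $O(1)$ choices of $B$. Fix one, and choose one $E_{\bf s}$ for each ${\bf s}$ that arises from it. All the sets $E_{\bf s}\cup\{\xi,\xi^q\}$ have the same syndrome. By Lemma 2.1, $E_{\bf s}$ and $E_{{\bf s}'}$ differ in at least $2t-3$ elements when ${\bf s}\neq{\bf s}'$. So they are disjoint and not both empty. Hence at most $n+1$ syndromes arise from $B$, which proves the claim.

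It follows that ${\rm Var}\,X=O(n^3)$. Since ${\bf E}X\geq cn^2/2$, Chebyshev's inequality gives $\Pr(X=0)=O(1/n)$. $\Box$

\section{Lower bounds for the cyclic orderings}

We begin with the pair metric. Here the bursts are the runs of consecutive positions, and $wt_2(I)=|I|+u(I)$. Set $N=2t-1$. The lower bound in the next result is the argument of \cite{YBS16}, applied to a coset.

{\bf Proposition 4.1.} {\em Let $q\geq(t^3\,t!)^2$ and let $\alpha$ be primitive. In the cyclic ordering given by $\alpha$, a vector with syndrome $(0,\ldots,0,s)$, $s\neq0$, has at least $N$ elements and at least $t$ runs. Hence $3t-1\leq R_2(\C_\alpha)\leq 3t$.}

{\bf Proof.} Let $I$ be such a vector. The symmetric difference of $I$ and $I+1$ has $2u(I)$ elements and the nonzero syndrome $(0,\ldots,0,(1+\alpha^N)s)$. Lemma 2.1 gives $|I|\geq N$ and $2u(I)\geq N$. The upper bound is Theorem 2.1. $\Box$

To reach $3t$ we must exclude the vectors with exactly $N$ elements and $t$ runs. After scaling, their locators solve one of the systems
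\begin{equation}\label{rigid}
S_1({\bf r})=S_3({\bf r})=\cdots=S_{N-2}({\bf r})=0,\quad S_N({\bf r})=1,\quad r_{i+1}=ar_i\ \ (i\in\Gamma),
\end{equation}
with $a=\alpha$. Here ${\bf r}=(r_1,\ldots,r_N)$, and $\Gamma$ is a subset of $\{1,\ldots,N-1\}$ of size $t-1$. Each system has $N$ equations. Let $A$ be an indeterminate, and let $F_0$ be the field generated over $\F_2$ by the $N$-th roots of unity.

{\bf Lemma 4.1.} {\em For $a=A$, the systems (\ref{rigid}) have finitely many solutions in an algebraic closure of $F_0(A)$. Their coordinates generate a Galois extension $M$ of $F_0(A)$. For every primitive $N$-th root of unity $\zeta$, the place $A=\zeta$ splits completely in $M$.}

{\bf Proof.} For a solution in any commutative $\F_2$-algebra, Newton's identities give
$$\prod_{i=1}^N(Z-r_i)=ZQ(Z^2)+1,$$
where $Q$ is monic of degree $t-1$. Over a field this polynomial is coprime to its derivative $Q(Z^2)$. So the $r_i$ are distinct and nonzero.

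We first show that the Jacobian of (\ref{rigid}) is nonsingular at every solution, provided that $a^j\neq1$ for all odd $j<N$. A vector $(w_ir_i)$ in its kernel gives a solution $r_i(1+w_i\epsilon)$, where $\epsilon^2=0$. For this solution $Q$ is replaced by $Q+\epsilon U$ with $\deg U\leq t-2$. Substituting the roots and using $r_iQ(r_i^2)=1$, we get $w_i=r_iU(r_i^2)$.

For $i\in\Gamma$ we have $w_{i+1}=w_i$. Hence $U(W)+aU(a^2W)$ has the $t-1$ distinct roots $r_i^2$, $i\in\Gamma$, and must be zero. Its coefficient of $W^k$ is $1+a^{2k+1}$ times that of $U$. So $U=0$ and all $w_i=0$.

Taking $a=A$, we see that the solutions are finite in number and separable over $F_0(A)$. This proves the first two statements.

Now let ${\bf r}$ be a solution with $a=A$ in an algebraic closure of $F_0((A-\zeta))$, equipped with its absolute value. The polynomial $Q(W)+AQ(A^2W)$ vanishes at $r_i^2$ for $i\in\Gamma$. Therefore
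$$Q(W)+AQ(A^2W)=(1+A^N)\prod_{i\in\Gamma}(W+r_i^2).$$
We have $|1+A^N|<1$, while $|1+A^{2k+1}|=1$ for $k<t-1$. Set $\mu=\max_i|r_i|$. It follows that for $k<t-1$ the coefficient of $W^k$ in $Q$ has absolute value less than $\mu^{2(t-1-k)}$. A root $r$ with $|r|=\mu$ then gives $1=|rQ(r^2)|=\mu^N$.

So $\mu=1$, and $ZQ(Z^2)+1$ reduces to $Z^N+1$. Thus ${\bf r}$ reduces to a solution over $F_0$ with $a=\zeta$, at which the Jacobian is nonsingular. By the uniqueness in Hensel's lemma, all $r_i$ lie in $F_0[[A-\zeta]]$. Hence the place splits completely. $\Box$

In particular $F_0$ is the full constant field of $M$. We write $\overline F$ for the algebraic closure of $\F_2$. The next lemma will allow us to specialize $A$ to a primitive element.

{\bf Lemma 4.2.} {\em Let $F'\supset F_0$ be a finite field, and let $k$ divide $|F'|-1$. Suppose that $A$ is a $k$-th power in $M\overline F$. Then $A$ is a $k$-th power in $MF'$, and every primitive $N$-th root of unity $\zeta$ is a $k$-th power in $F'$.}

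{\bf Proof.} The field $MF'(A^{1/k})$ is a constant field extension of $MF'$. By Kummer theory $A=cf^k$, with $c\in F'$ and $f\in MF'$. By Lemma 4.1 there are rational places over both $A=\zeta$ and $A=\zeta^2$. Evaluating there shows that $\zeta/c$ and $\zeta^2/c$ are $k$-th powers in $F'$. Hence so are $\zeta$ and $c$. $\Box$

A prime $\ell$ is a Wieferich prime if $\ell^2$ divides $2^{\ell-1}-1$. The smallest one is $1093$. The hypothesis below therefore holds for $2\leq t\leq546$, and for infinitely many other $t$.

{\bf Theorem 4.1.} {\em Let $t\geq2$, and suppose that the largest prime factor $\ell$ of $2t-1$ is not a Wieferich prime. For every large $m$ such that $2t-1$ divides $2^m-1$, there is a primitive $\alpha\in\F_{2^m}$ with
$$R_2(\C_\alpha)=3t.$$}

{\bf Proof.} {\em Choice of a Galois element.} Let $v$ be the $\ell$-adic valuation, and write $|F_0|=2^{m_0}$. Then $m_0$ divides $\varphi(N)$. Since $\ell$ is the largest prime factor of $N$, we have $v(m_0)\leq v(N)-1$. Since $\ell$ is not a Wieferich prime, $v(2^{m_0}-1)=1+v(m_0)\leq v(N)$. So a primitive $N$-th root of unity is not an $\ell$-th power in $F_0$. By Lemma 4.2, $A$ is not an $\ell$-th power in $M\overline F$.

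As $N$ divides $n$, we have $F_0\subset F$. Let $d$ be the largest divisor of $n$ such that $A$ is a $d$-th power in $M\overline F$. Every divisor of $n$ with this property divides $d$, and $\ell\nmid d$. By Lemma 4.2, $MF$ contains $A^{1/d}$. Choose $\sigma\in{\rm Gal}(MF/F(A))$ which multiplies $A^{1/d}$ by a primitive $d$-th root of unity. After raising $\sigma$ to a power of $\ell$, we may assume that its order $h$ is prime to $\ell$.

{\em Choice of $\alpha$.} Let $\mathcal Y$ be the set of geometric points $P$ of the smooth projective curve of $MF$ whose image under the $q$-power Frobenius is $\sigma(P)$. These are the $F$-points of a twist of the curve, on which $A$ is still defined over $F$. The genus does not depend on $m$, so $|\mathcal Y|=q+O(\sqrt q)$.

By the proof of Lemma 4.1, the coordinate ring over $M$ of each system (\ref{rigid}) is a finite product of copies of $M$. This isomorphism involves finitely many denominators. Hence, for $P$ outside a finite set independent of $m$, every solution over $\overline F$ with $a=A(P)$ is the value at $P$ of a solution over $M$. We remove this finite set from $\mathcal Y$, together with the zeros and poles of $A$.

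For $P\in\mathcal Y$ we have $A(P)\in F^*$, and $A(P)^{n/d}=(A^{1/d}(P))^{q-1}$ has order $d$. So $A(P)$ is not a $p$-th power in $F$ for any prime $p\mid d$.

Let $n'$ be the product of the other prime factors of $n$, and let $\omega$ be their number. Let $\chi$ be a nontrivial character of $F^*$ whose order $k$ divides $n'$. Then $A$ is not a $k$-th power in $M\overline F$. Weil's bound for character sums on a curve \cite{Perel} gives $\sum_{P\in\mathcal Y}\chi(A(P))=O(\sqrt q)$. By inclusion and exclusion, the number of $P\in\mathcal Y$ with $A(P)$ primitive is
$$\frac{\varphi(n')}{n'}|\mathcal Y|+O(2^\omega\sqrt q).$$
This is positive for large $m$, because $\varphi(n')/n'\geq2^{-\omega}$ and $2^\omega=n^{o(1)}$. Fix such a point and set $\alpha=A(P)$. Since $\sigma^h=1$, the point $P$ is defined over $\F_{q^h}$. Thus all solutions of (\ref{rigid}) with $a=\alpha$ have their coordinates in $\F_{q^h}$.

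{\em Choice of a coset.} Take $s\in F^*$ which is not an $\ell$-th power. Suppose that a vector of pair weight less than $3t$ has syndrome $(0,\ldots,0,s)$. By Proposition 4.1 it has exactly $N$ elements and $t$ runs. List its locators run by run, and divide them by an element $\eta\in\overline F$ with $\eta^N=s$. This gives a solution of (\ref{rigid}) with $a=\alpha$, so $\eta\in\F_{q^h}$.

Hence $s$ is an $\ell$-th power in $\F_{q^h}$. Taking norms, $s^h$ is an $\ell$-th power in $F$. This is impossible since $\ell\nmid h$. Therefore $R_2(\C_\alpha)\geq3t$, and Theorem 2.1 gives equality. $\Box$

For double-error-correcting codes we can treat all $b$ and all $\alpha$.

{\bf Theorem 4.2.} {\em Let $t=2$ and $b\geq2$. If $m$ is large in terms of $b$, then $R_b(\C_\alpha)=3b$ for every primitive $\alpha$.}

{\bf Proof.} By Theorem 2.1 it is enough to find a syndrome $(1,s)$ which no vector of weight less than $3b$ has. Such a vector has at most two bursts. Each burst is a shift of a binary polynomial $p$ with $p(0)=1$ and $\deg p<2b$. For large $m$ we have $p(\alpha)p(\alpha^3)\neq0$. Let $D$ be the set of the values $p(\alpha)^3/p(\alpha^3)$. A burst has syndrome $(x,x^3/d)$ with $x\in F$ and $d\in D$. So we need $s\in F$ for which none of the equations
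\begin{equation}\label{two}
\frac{x^3}{d}+\frac{(1+x)^3}{d'}=s,\qquad d,d'\in D,
\end{equation}
has a root in $F$.

We use the following parity property. For large $m$, a sum of an odd number of distinct elements of $D$ is nonzero. So is a sum of the products $dd'$ over an odd number of distinct pairs. Indeed, each such sum is the value at $\alpha$ of a binary rational function of bounded degree which equals $1$ at $0$, and $\alpha$ has degree $m$ over $\F_2$.

Regard $s$ as an indeterminate. For $d=d'$, (\ref{two}) is the equation $x^2+x=\phi_d$, where $\phi_d=ds+1$. For $d\neq d'$, the substitution $x=(d+\sqrt{dd'}\,w)/(d+d')$ turns it into
$$w^3+w=\theta,\qquad \theta=\frac{(d+d')^2s+d+d'}{\sqrt{dd'}}.$$
This cubic is irreducible over $\overline F(s)$. Its quadratic resolvent $T^2+\theta T+1+\theta^2$ defines the same field as $y^2+y=\psi_{d,d'}$, where $\psi_{d,d'}=1+1/\theta$. The function $\psi_{d,d'}$ has a single pole, which is simple, lies at $1/(d+d')$, and has residue $\sqrt{dd'}/(d+d')^2$. These data determine $\{d,d'\}$. So different unordered pairs give different quadratic extensions of $\overline F(s)$.

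Suppose that a sum of distinct $\phi$'s, distinct $\psi$'s and a constant $c\in F$ equals $f^2+f$ with $f\in F(s)$. The sum has at most simple poles, so $f$ is constant and all poles cancel. This forces $\sum d=0$ over the $\phi$'s and $\sum dd'=0$ over the $\psi$'s. By the parity property both sums have an even number of terms. Hence the $\phi$'s and $\psi$'s add up to zero, and ${\rm Tr}_{F/\F_2}(c)=0$.

Let $L$ be the splitting field over $F(s)$ of all the equations (\ref{two}). Let $L_2\subset L$ be the compositum of the quadratic extensions above. We have shown that
$$\phi_d\mapsto1,\qquad\psi_{d,d'}\mapsto0,\qquad c\mapsto{\rm Tr}_{F/\F_2}(c)$$
is a well-defined linear form on the span of these Artin-Schreier classes. Hence some $\gamma\in{\rm Gal}(L\overline F/F(s))$ acts as the $q$-power Frobenius on $\overline F$, exchanges the roots of every equation $x^2+x=\phi_d$, and permutes the roots of every cubic evenly.

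The group $H={\rm Gal}(L\overline F/L_2\overline F)$ lies in a product of cyclic groups of order $3$, one for each cubic, and projects onto each factor. It is stable under conjugation by ${\rm Gal}(L\overline F/\overline F(s))$, which acts on the factors through pairwise different sign characters. So $H$ is the whole product. After multiplying $\gamma$ by an element of $H$, we may assume that $\gamma$ is a $3$-cycle on the roots of every cubic. Then $\gamma$ fixes no root of any equation (\ref{two}).

The field $L$ is a compositum of boundedly many rational function fields of degree at most $3$ over $F(s)$. So its degree and its genus are bounded in terms of $b$. By the Chebotarev theorem for function fields \cite[Section 6.4]{FJ}, for large $m$ the element $\gamma|_L$ is a Frobenius element at a positive proportion of the values $s\in F$. Choose such a value at which no $\theta$ vanishes. Then all the equations (\ref{two}) are separable, and none has a root in $F$. $\Box$

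\section{Conclusion}

For fixed $b,t\geq2$ and large length, the upper bound $bR_H$ of \cite{Chen} exceeds the $b$-symbol covering radius of the binary primitive BCH code by exactly $(b-1)(t-2)$ in almost all orderings. It exceeds it by at least this amount in every cyclic ordering. The bound for cyclic orderings is exact for $t=2$. In the pair metric it is attained for infinitely many lengths under the hypothesis of Theorem 4.1.

Two questions about the cyclic orderings remain open for $t\geq3$. We have not decided whether $R_2(\C_\alpha)=3t$ for every primitive $\alpha$ and all large $m$. For $b\geq3$ we have proved only that $bt\leq R_b(\C_\alpha)\leq b(t+1)+t-2$ for large $m$.

\end{document}
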